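# A Newton-GMRES method with valley search and its global convergence at singular limit points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of An and Bai for Newton-GMRES with backtracking requires a limit point with an invertible Jacobian. We replace their alternative strategy by a search along valleys of dimension at most $d_{\max}$, a parameter of the method. For every continuously differentiable mapping, a limit point of the new method is a solution if the mapping is open there and the Jacobian has corank at most $d_{\max}$. If this solution is isolated, the whole sequence converges to it. For Lipschitz Jacobians, under quantitative forms of the two hypotheses with known constants, we bound the number of function and Jacobian evaluations independently of the dimension. In particular, if the two smallest singular values are bounded below by $\mu_0\le\mu$ and the Jacobian determinant does not change sign, the factor $1/\mu_0^2$ in the classical global bound becomes $1/(\mu_0\mu)$, up to logarithms. For small initial residuals this is optimal among deterministic methods, again up to logarithms.

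*MSC:* 65H10

*Keywords:* Systems of nonlinear equations; Inexact Newton method; GMRES; Global convergence; Singular Jacobian; Evaluation complexity

## 1. Introduction

We are concerned with the system of nonlinear equations

$$F(x)=0,\tag{1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. At an iterate $x_k$, an inexact Newton method [6] looks for a step $\bar s_k$ with

$$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_k\|F(x_k)\|,\qquad \bar\eta_k\in[0,1).\tag{2}$$

Newton-GMRES methods compute this step by GMRES and are usually globalized by backtracking [3,8]. For the case that a few backtracks do not suffice, Bellavia and Morini [2] introduced an alternative strategy. An and Bai [1] proposed another, built from a projected gradient and the previous step, and called the resulting method NGQCGB.

Their main result [1, Theorem 4.2] assumes that the gradient of $\|F\|^2$ is Lipschitz on the level set, that (2) is always attained with $\bar\eta_k\le\eta_{\max}<1$, and that the iteration does not break down. It states that if the iterates have a limit point $x^*$ with $F'(x^*)$ invertible, then $x_k\to x^*$, $F(x^*)=0$, and full steps are eventually taken.

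Much less is available at singular limit points. Dogleg and regularized Gauss–Newton methods guarantee stationarity of the residual [13,14], and higher-order methods enforce optimality conditions of a fixed order [5]. Neither property forces $F(x^*)=0$, even for a polynomial homeomorphism of the plane (Example 2.1). Convergence to a solution is known for monotone mappings [17], and for global Newton algorithms under smoothness, properness and sign conditions, from starting points outside an exceptional set [10]. Dense sampling [16] needs no such structure, but its cost is exponential in $n$.

On the quantitative side, put $f_0=\|F(x_0)\|$. If $F'$ is $L$-Lipschitz and its singular values are at least $\mu_0$, Nesterov's method [13] reaches the region of fast convergence in $O(Lf_0/\mu_0^2)$ iterations. Yudin and Gasnikov [18] recently proved this order optimal for Gauss–Newton-type methods, by means of an underdetermined system.

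We keep the framework of [1,2] and change the alternative strategy. The new strategy applies chord iterations in the well-conditioned directions and searches the few remaining ones. We call the result the Newton-GMRES with valley search (NGVS) method, and prove the following.

1. For NGVS, invertibility of $F'(x^*)$ can be replaced by *openness of $F$ at $x^*$*, provided that the corank does not exceed a parameter $d_{\max}\in\{1,\dots,n\}$. Then $F(x^*)=0$, and $x_k\to x^*$ if this solution is isolated (Theorem 4.2). The other three assumptions of [1] are not needed for this, and the singularity may have infinite order. Without openness, a limit point of corank at most $d_{\max}$ still satisfies a condition strictly stronger than stationarity (Theorem 4.1).
2. Let $F'$ be Lipschitz with at most $d$ small singular values, and let a covering condition hold at one scale, all with known constants. Then the number of evaluations is bounded independently of $n$ and of the $d$ smallest singular values (Theorem 4.3). The exponent of the accuracy in this bound is sharp for deterministic methods (Theorem 6.1).
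3. Let $F'$ be Lipschitz, let its two smallest singular values have lower bounds $\mu_0\le\mu$, again with known constants, and let $\det F'$ not change sign. Then the term $Lf_0/\mu_0^2$ improves to $Lf_0/(\mu_0\mu)$ (Corollary 4.2). When $f_0$ is at most of order $\mu^2/L$, the resulting number of evaluations is optimal among deterministic methods up to logarithms (Theorem 6.2).

Several ingredients are classical. The valley comes from the Lyapunov–Schmidt reduction, and its computation by bordering from numerical continuation [11]. Newton iterations with truncated pseudoinverses are studied in [19], and covering methods for equations in [15].

Section 2 fixes notation and introduces the stationarity concept. Section 3 constructs the method and Section 4 analyzes it. Section 5 discusses the linear algebra, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

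Norms are Euclidean, and $N_r(x)$ is the closed ball of radius $r$ about $x$. The singular values of a matrix are $\sigma_1\ge\dots\ge\sigma_n$, with $\sigma_0:=+\infty$. The *corank* at $x$ is $n-\operatorname{rank}F'(x)$. We write $\mathcal L=\{x:\|F(x)\|\le f_0\}$.

The mapping $F$ is *open at $x^*$* if $F(x^*)$ is interior to $F(N_r(x^*))$ for every $r>0$. This is true when $F'(x^*)$ is invertible. By invariance of domain, it is true whenever $F$ is injective near $x^*$. It is also true when $x^*$ is isolated in $F^{-1}(F(x^*))$ and has nonzero local degree.

**Definition 2.1.** A point $x^*$ is *image-stationary* if, for every $c>0$, all $z$ in some neighborhood of $x^*$ satisfy

$$\|F(z)\|\ge\|F(x^*)\|-c\,\|F(z)-F(x^*)\|.\tag{3}$$

Ordinary stationarity has $\|z-x^*\|$ in the last term. The two notions differ because, near a singular point, $\|F(z)-F(x^*)\|$ can be far smaller than $\|z-x^*\|$.

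**Proposition 2.1.** *If $x^*$ is image-stationary, then $F'(x^*)^TF(x^*)=0$. If in addition $F$ is open at $x^*$, then $F(x^*)=0$.*

**Proof.** Suppose $F(x^*)\ne0$. Since $\|F(z)-F(x^*)\|=O(\|z-x^*\|)$, (3) gives $\|F(z)\|\ge\|F(x^*)\|-o(\|z-x^*\|)$. Hence the gradient of $\|F\|$ vanishes at $x^*$. If $F$ were open at $x^*$, every neighborhood would contain a $z$ with $F(z)=(1-\tau)F(x^*)$ for some $\tau\in(0,1)$. Such a $z$ violates (3) for $c=1/2$. □

For mappings with discrete fibers, openness is exactly the condition that excludes spurious local minimizers of $\|F-y\|$ for all right-hand sides $y$. It is clearly sufficient. Conversely, let $F$ fail to be open at $x^*$. For all small $r$, the point $F(x^*)$ is not interior to $F(N_r(x^*))$, and $\|F-F(x^*)\|$ has a minimum $b>0$ on the boundary of that ball. Choose $y\notin F(N_r(x^*))$ with $\|y-F(x^*)\|<b/2$. The minimum of $\|F-y\|$ over the ball is then positive and attained in the interior.

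**Example 2.1.** For an integer $q\ge2$, let

$$F(u,v)=(1+u^{2q+1},\ v+u^2).$$

This is a homeomorphism of $\mathbb R^2$ with corank at most one, and its zero is $(-1,-1)$. As in Peano's classical example, the origin is a strict local minimizer of $\|F\|$ along every line through it. The origin also minimizes $1+(v+u^2)^2$, the Taylor polynomial of $\|F\|^2$ of degree $2q$. Moreover, $F(0)$ is orthogonal to the range of $F'(0)$, so no step there satisfies (2) and the projected gradient used in [1] vanishes. Nevertheless, the origin is not image-stationary.

## 3. Establishment of the NGVS method

Fix a point $a$ with $F(a)\neq0$ and an integer $1\le d\le n$. Put $A=F'(a)$. Let $U,V\in\mathbb R^{n\times d}$ contain left and right singular vectors for the $d$ smallest singular values of $A$, and let $B$ be the Moore–Penrose inverse of $A(I-VV^T)$. If $\sigma_{n-d}(A)\ge\mu>0$, then

$$\|B\|\le1/\mu,\quad BA=I-VV^T,\quad AB=I-UU^T,\quad V^TB=0,\quad BU=0.\tag{4}$$

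For a target $y\in\mathbb R^n$, a vector $\xi\in\mathbb R^d$ and a vector $p$ with $V^Tp=0$, define the chord step

$$T_\xi(p)=p-B\big(F(a+V\xi+p)-y\big).$$

We analyze it under the condition

$$\sigma_{n-d}(A)\ge\mu,\qquad \|F'(z)-A\|\le\mu/4\quad\text{for } z\in N_{2r}(a).\tag{5}$$

Under (5), the remainder $R(z)=F(z)-F(a)-A(z-a)$ is $(\mu/4)$-Lipschitz on $N_{2r}(a)$. Let $\mathcal P=\{p:V^Tp=0,\ \|p\|\le r\}$.

**Lemma 3.1.** *Assume (5) and $\|y-F(a)\|\le\mu r/2$. For $\|\xi\|\le r$, the mapping $T_\xi$ is a contraction of $\mathcal P$ into itself with constant $1/4$. Its fixed point $p(\xi)$ is $(1/3)$-Lipschitz in $\xi$, and*

$$\|p-p(\xi)\|\le\frac4{3\mu}\|F(a+V\xi+p)-y\|,\qquad p\in\mathcal P.\tag{6}$$

*For $z(\xi):=a+V\xi+p(\xi)$, the vector $F(z(\xi))-y$ lies in the range of $U$.*

**Proof.** By (4),

$$T_\xi(p)=B(y-F(a))-BR(a+V\xi+p).\tag{7}$$

Hence $V^TT_\xi(p)=0$ and $\|T_\xi(p)\|\le r/2+2r/4=r$. Also

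$$\|T_\xi(p)-T_{\xi'}(p')\|\le\tfrac14(\|\xi-\xi'\|+\|p-p'\|).$$

This gives the contraction property and, when applied to two fixed points, the Lipschitz constant $1/3$. Inequality (6) follows from $\|p-p(\xi)\|\le\frac43\|p-T_\xi(p)\|$. Finally, $B(F(z(\xi))-y)=0$, and multiplication by $A$ gives the last claim. □

We call the set of points $z(\xi)$ the *valley*. Our first search follows it with one chord step per lattice point.

**Method 3.1** (Lattice search $\mathrm{LS}(d,r,\omega,\nu)$ at $a$).

1. Set $\beta:=\min\{\omega,\|F(a)\|\}$, $h:=\nu\sqrt\beta$, $y:=F(a)$ and $\Xi:=\{\xi\in(h/\sqrt d)\mathbb Z^d:\|\xi\|\le r\}$.
2. Set $p_0:=0$. For each nonzero $\xi\in\Xi$, in order of increasing norm, obtain $\xi'\in\Xi$ by moving the first nonzero coordinate of $\xi$ one lattice step toward zero, and set $p_\xi:=T_{\xi'}(p_{\xi'})$.
3. For each $\xi\in\Xi$, set $z_\xi:=a+V\xi+p_\xi$ and let $s_\xi$ minimize $\|F(z_\xi)+F'(z_\xi)s\|$ over $\|s\|\le3h$.
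4. Among the points $z_\xi+s_\xi$, return a point $x^+$ of least residual.

The search evaluates $F$ or $F'$ at no more than $2|\Xi|$ points. The lattice cubes centered at the points of $\Xi$ lie in a ball of radius $r+h/2$, and the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore

$$|\Xi|\le(3+5r/h)^d.\tag{8}$$

Although the search is $d$-dimensional, it competes with every point of the $n$-dimensional ball $N_r(a)$ whose image is near $F(a)$.

**Proposition 3.1.** *Assume (5), and let*

$$E=\sup\{\|F(z+s)-F(z)-F'(z)s\|:z\in N_{2r}(a),\ \|s\|\le3h\}.$$

*Then $\|x^+-a\|\le2r+3h$. Moreover, for every $z^*\in N_r(a)$ with $\|F(z^*)-F(a)\|\le\mu h$,*

$$\|F(x^+)\|\le\|F(z^*)\|+2E.$$

**Proof.** By Lemma 3.1 all $p_\xi$ lie in $\mathcal P$, which proves the first assertion. We claim that $\|p_\xi-p(\xi)\|\le h/2$. This holds at $\xi=0$ because $p(0)=0$. If it holds at $\xi'$, then

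$$\|p_\xi-p(\xi)\|\le\tfrac14\|p_{\xi'}-p(\xi')\|+\|p(\xi')-p(\xi)\|\le h/8+h/3\le h/2.$$

Write $z^*=a+V\xi^*+p^*$ with $\|\xi^*\|\le r$ and $p^*\in\mathcal P$. By (6), $\|p^*-p(\xi^*)\|\le4h/3$. Rounding the coordinates of $\xi^*$ toward zero gives a $\xi\in\Xi$ with $\|\xi-\xi^*\|\le h$. Thus

$$\|z_\xi-z^*\|^2\le h^2+(h/2+h/3+4h/3)^2\le9h^2.$$

The step $z^*-z_\xi$ is therefore feasible in step 3, and

$$\|F(z_\xi+s_\xi)\|\le\|F(z_\xi)+F'(z_\xi)(z^*-z_\xi)\|+E\le\|F(z^*)\|+2E.\qquad\square$$

For $d=1$, a sign condition allows bisection in place of the lattice.

**Method 3.2** (Bisection search $\mathrm{BS}(r,\omega,\mu)$ at $a$, with $d=1$ and $\omega\le\mu r/3$).

1. Set $\beta:=\min\{\omega,\|F(a)\|\}$ and
$$y:=\Big(1-\frac{\beta}{\|F(a)\|}\Big)F(a),\qquad m:=\Big\lceil\log_4\frac{10\mu r}{\beta}\Big\rceil,\qquad \bar r:=\frac{\mu r}{\max\{\mu,\sigma_n(A)\}}.$$
2. To *test* a number $\xi$, compute $\hat z:=a+V\xi+T_\xi^m(0)$. If $\|F(\hat z)-y\|\le\beta/2$, stop and return $x^+:=\hat z$. Otherwise record the sign of $U^T(F(\hat z)-y)$.
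3. Test $-\bar r$ and $\bar r$. If the signs are opposite, bisect according to the recorded signs, testing at most $2m$ midpoints. If no test stops the search, return $x^+:=a$.

This search uses the single Jacobian $A$ and at most $2(m+1)^2$ further values of $F$.

**Proposition 3.2.** *Assume (5) with $d=1$. Suppose that $y\in F(N_r(a))$ and that $\det F'$ does not take both signs on $N_{2r}(a)$. Then Method 3.2 returns a point $x^+\in N_{2r}(a)$ with $\|F(x^+)\|\le\|F(a)\|-\beta/2$.*

**Proof.** By Lemma 3.1, $F(z(\xi))-y=\varphi(\xi)U$, where

$$\varphi(\xi)=U^T(F(a)-y)+\sigma_n(A)\xi+U^TR(z(\xi)).\tag{9}$$

Put $J=F'(z(\xi))$ and

$$D=\begin{pmatrix}J&U\\V^T&0\end{pmatrix}.$$

If $Js+\tau U=0$ and $V^Ts=0$, multiplication by $B$ gives $s=-B(J-A)s$, so $s=0$ and $\tau=0$. Thus $D$ is invertible, and $z$ and $\varphi$ are differentiable by the implicit function theorem. Differentiation gives $Jz'-\varphi'U=0$ and $V^Tz'=1$. By Cramer's rule, $\varphi'=-\det J/\det D$. Since $\det D$ is continuous and nonzero, $\varphi$ is monotone.

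By (6), a preimage of $y$ in $N_r(a)$ equals $z(\xi^*)$ for some $\xi^*\in[-r,r]$, and $\varphi(\xi^*)=0$. From (9), $\sigma_n(A)|\xi^*|\le\beta+\mu r/2\le\mu r$. Hence $|\xi^*|\le\bar r$. Formula (9) also shows that $\varphi$ is Lipschitz with constant $\sigma_n(A)+\mu/3\le4\mu r/(3\bar r)$.

Let $z^{i}=a+V\xi+T_\xi^i(0)$, so that $\|z^i-z(\xi)\|\le4^{-i}r$ and $\hat z=z^m$. By (7),

$$F(\hat z)-F(z(\xi))=-AB\big(R(z^{m-1})-R(z(\xi))\big)+R(z^m)-R(z(\xi)).$$

The norm of this vector is at most $\frac54\mu r4^{-m}\le\beta/8$. So if a test does not stop the search, then $|\varphi(\xi)|>3\beta/8$ and the recorded sign is that of $\varphi(\xi)$.

Suppose that no test stops the search. By monotonicity the endpoint signs are opposite, and each bisection interval contains a zero of $\varphi$. The $i$th midpoint lies within $2^{1-i}\bar r$ of such a zero. For $i=2m$ this gives $|\varphi|\le\frac83\mu r4^{-m}<3\beta/8$, a contradiction. Hence some $\hat z\in N_{2r}(a)$ is returned, and $\|F(\hat z)\|\le\|y\|+\beta/2=\|F(a)\|-\beta/2$. □

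We can now state the method. A *search list* is a sequence $S_0,S_1,\dots$ of searches of the two kinds, each with fixed parameters, that contains every $\mathrm{LS}(d,r,\omega,\nu)$ for which $d\le d_{\max}$ and $r,\omega,\nu$ are integer powers of $2$. Such a list can be fixed without any knowledge of $F$.

**Method 3.3** (The NGVS method).

1. Choose $x_0$, $\varepsilon\ge0$, $\eta_{\max}\in[0,1)$, $\alpha\in(0,1)$, $0<\theta_l<\theta_u<1$, $\delta>0$, integers $N_b\ge0$, $m_{\max}\ge1$ and $1\le d_{\max}\le n$, and a search list. Set $k:=0$.
2. While $\|F(x_k)\|>\varepsilon$ do:
   - 2.1. Select $\bar\eta_k\in[0,\eta_{\max}]$.
   - 2.2. Apply at most $m_{\max}$ GMRES steps to $F'(x_k)s=-F(x_k)$, stopping if (2) holds. Call the result $\bar s_k$.
   - 2.3. Set $t:=1$ and $\delta_k:=\delta\|F(x_k)\|^{1/2}$. For $j=0,1,2,\dots$ do:
     - (a) If $t\|\bar s_k\|\le\delta_k$ and $\|F(x_k+t\bar s_k)\|\le[1-\alpha t(1-\bar\eta_k)]\|F(x_k)\|$, set $x_{k+1}:=x_k+t\bar s_k$ and go to 2.4.
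     - (b) If $j\ge N_b$, run $S_{j-N_b}$ at $a=x_k$. If its output satisfies (10) below, set $x_{k+1}:=x^+$ and go to 2.4.
     - (c) Select $\theta\in[\theta_l,\theta_u]$ and set $t:=\theta t$.
   - 2.4. Set $k:=k+1$.

The acceptance test in (b), with the $\beta$ of the search just run, is

$$\|x^+-a\|\le\delta\|F(a)\|^{1/2},\qquad\|F(x^+)\|\le\|F(a)\|-\beta/2.\tag{10}$$

As in [1,2], the alternative strategy is invoked only after $N_b$ backtracks have failed.

## 4. Convergence of the NGVS method

### 4.1. Global convergence

In this subsection $\varepsilon=0$, and $F$ is only assumed continuously differentiable. If the method stops at a solution $x_k$, or breaks down because loop 2.3 never ends, we put $x_i=x_k$ for all $i>k$. Thus $\{x_k\}$ is always infinite, and $\|F(x_k)\|$ is nonincreasing.

**Lemma 4.1.** *Suppose that $x^*$ has corank at most $d_{\max}$ and is not image-stationary. Then there are an index $i$ and a neighborhood $W$ of $x^*$ such that the output of $S_i$ satisfies (10) at every $a\in W$.*

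**Proof.** Write $F^*=F(x^*)$. There are $c>0$ and points $z_j\to x^*$ with

$$\|F(z_j)\|<\|F^*\|-c\ell_j,\qquad\ell_j:=\|F(z_j)-F^*\|.$$

Necessarily $F^*\ne0$, $\ell_j>0$ and $c<1$. Also $\ell_j\to0$.

Let $d$ be the larger of $1$ and the corank at $x^*$, and take $\mu>0$ with $\sigma_{n-d}(F'(x^*))\ge2\mu$. Choose a power of two $r$ so small that

$$5r\le\delta(\|F^*\|/2)^{1/2},\qquad\|F'(z)-F'(x^*)\|\le\mu/8\quad\text{on }N_{3r}(x^*).$$

Then (5) holds for every $a\in N_{r/2}(x^*)$.

Next choose powers of two $\omega_j$ and $\nu_j$ with

$$c\ell_j/2<\omega_j\le c\ell_j,\qquad 2\ell_j/\mu\le h_j:=\nu_j\sqrt{\omega_j}<4\ell_j/\mu.$$

Since $F'$ is uniformly continuous on $N_{6r}(x^*)$, the quantity $E$ of Proposition 3.1 with $h=h_j$ is $o(h_j)$, uniformly in $a\in N_{r/2}(x^*)$. It is therefore $o(\omega_j)$. Fix $j$ so large that

$$z_j\in N_{r/2}(x^*),\qquad h_j\le r,\qquad\omega_j\le\|F^*\|/2,\qquad2E\le\omega_j/4.$$

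Let $S_i=\mathrm{LS}(d,r,\omega_j,\nu_j)$ and

$$W=\{a\in N_{r/2}(x^*):\|F(a)-F^*\|\le\omega_j/4\}.$$

For $a\in W$ we have $\|F(a)\|\ge\|F^*\|/2$, so the search uses $\beta=\omega_j$ and $h=h_j$. Furthermore, $z_j\in N_r(a)$ and $\|F(z_j)-F(a)\|\le2\ell_j\le\mu h$. Proposition 3.1 gives $\|x^+-a\|\le5r\le\delta\|F(a)\|^{1/2}$ and

$$\|F(x^+)\|\le\|F^*\|-\omega_j+\omega_j/4\le\|F(a)\|-\beta/2.\qquad\square$$

**Theorem 4.1.** *Every limit point of $\{x_k\}$ with corank at most $d_{\max}$ is image-stationary. In particular, if $d_{\max}=n$, every limit point is image-stationary.*

**Proof.** Suppose that such a limit point $x^*$ is not image-stationary, and take $i$ and $W$ from Lemma 4.1. By monotonicity, $\|F(x_k)\|\ge\|F(x^*)\|>0$ for all $k$.

Whenever $x_k\in W$, loop 2.3 ends with $j\le N_b+i$. In particular there is no breakdown, since the point of breakdown would equal $x^*\in W$. Let $\bar\omega>0$ be the least parameter $\omega$ among $S_0,\dots,S_i$. For $x_k\in W$ the residual norm decreases by at least

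$$\min\Big\{\alpha\theta_l^{N_b+i}(1-\eta_{\max})\|F(x^*)\|,\ \tfrac12\|F(x^*)\|,\ \tfrac12\bar\omega\Big\}>0.$$

This happens for infinitely many $k$, which is impossible. □

We now obtain the main result.

**Theorem 4.2.** *Let $F$ be continuously differentiable. Let $x^*$ be a limit point of the NGVS sequence at which $F$ is open and the corank is at most $d_{\max}$. Then:*

*(i) $F(x^*)=0$, $F(x_k)\to0$, and the method does not break down;*

*(ii) if $x^*$ is an isolated solution of (1), then $x_k\to x^*$;*

*(iii) if $F'(x^*)$ is invertible, then $x_k\to x^*$, and $x_{k+1}=x_k+\bar s_k$ at every sufficiently late iteration at which (2) holds.*

**Proof.** Theorem 4.1 and Proposition 2.1 give $F(x^*)=0$. Monotonicity of the residual norms gives $F(x_k)\to0$, which excludes breakdown.

For (ii), let $\rho>0$ be any number such that $N_{2\rho}(x^*)$ contains no other solution. On the shell $\rho\le\|x-x^*\|\le2\rho$, the function $\|F\|$ has a positive minimum. For all large $k$, therefore, $x_k$ is not in the shell, and $\|x_{k+1}-x_k\|\le\delta\|F(x_k)\|^{1/2}<\rho$. Some such iterate lies in $N_\rho(x^*)$, and the later ones cannot cross the shell. As $\rho$ may be arbitrarily small, $x_k\to x^*$.

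In case (iii) the solution is isolated, so (ii) applies. Along the iterations at which (2) holds,

$$\|\bar s_k\|\le2\|F'(x_k)^{-1}\|\,\|F(x_k)\|=O(\|F(x_k)\|).$$

Hence eventually $\|\bar s_k\|\le\delta_k$, and $\|F(x_k+\bar s_k)\|\le(\bar\eta_k+o(1))\|F(x_k)\|$. Since

$$1-\alpha(1-\bar\eta_k)-\bar\eta_k\ge(1-\alpha)(1-\eta_{\max})>0,$$

the value $t=1$ is eventually accepted. □

An invertible $F'(x^*)$ satisfies every hypothesis of Theorem 4.2. So already for $d_{\max}=1$, NGVS has all the properties established for NGQCGB in [1, Theorem 4.2].

**Corollary 4.1.** *Suppose that $\mathcal L$ is bounded and that, at each of its points, $F$ is locally injective with corank at most $d_{\max}$. Then the NGVS sequence converges to a solution of (1).*

**Proof.** A limit point exists in $\mathcal L$. Local injectivity gives both openness and isolation. □

In Example 2.1, NGVS with $d_{\max}=1$ thus converges to the solution from every starting point, whatever the value of $q$.

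### 4.2. The number of evaluations

An *evaluation* is a point at which $F$ or $F'$ is used. Let $0<\varepsilon<f_0$. We make the following assumptions.

**A1.** $F'$ is $L$-Lipschitz with $L>0$, and $\sigma_{n-d}(F'(x))\ge\mu>0$ on $\mathcal L$.

**A2.** There are $0<r\le\mu/(8L)$ and $0<\omega\le\mu r/3$ such that every $x\in\mathcal L$ with $F(x)\ne0$ satisfies

$$\big(1-\beta/\|F(x)\|\big)F(x)\in F(N_r(x)),\qquad\beta=\min\{\omega,\|F(x)\|\}.$$

Assumption A2 concerns a single scale. It holds if $F(N_r(x))\supset N_\omega(F(x))$ on $\mathcal L$. If $\mathcal L$ is compact and $F$ is open at each of its points, a finite covering of $\mathcal L$ provides such an $\omega$ for every $r$.

Throughout this subsection we take $\delta\ge\mu/(L\sqrt\varepsilon)$. The constant $C$ and the constants in $O(\cdot)$ depend only on $\alpha,\theta_l,\eta_{\max}$ and $N_b$.

**Theorem 4.3.** *Assume A1 and A2, and let $S_0=\mathrm{LS}(d,r,\omega,1/\sqrt{18L})$. Then NGVS reaches $\|F(x_k)\|\le\varepsilon$ within*

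$$O\big(f_0/\omega+\log(2f_0/\varepsilon)\big)\tag{11}$$

*iterations. The total number of evaluations is at most*

$$C^d\left[\frac{f_0}{\omega}\Big(1+\frac{Lr^2}{\omega}\Big)^{d/2}+\Big(\frac{Lr^2}{\varepsilon}\Big)^{d/2}+\log\frac{2f_0}{\varepsilon}\right].\tag{12}$$

**Proof.** Let $a=x_k$ with $\|F(a)\|>\varepsilon$. Condition (5) holds because $2Lr\le\mu/4$. Since $\beta\le\mu^2/(24L)$, the number $h=\sqrt{\beta/(18L)}$ satisfies

$$\beta\le\mu h,\qquad 2r+3h\le\mu/L\le\delta_k,\qquad 2E\le9Lh^2=\beta/2.$$

Apply Proposition 3.1 to the point $z^*$ supplied by A2, for which $\|F(z^*)-F(a)\|=\beta$ and $\|F(z^*)\|=\|F(a)\|-\beta$. It follows that $S_0$ passes test (10) whenever it is run.

There are thus three kinds of iterations.

- Those ending in step (a) have $j\le N_b$, run no search and cost $O(1)$ evaluations. Each multiplies the residual norm by at most $1-\alpha\theta_l^{N_b}(1-\eta_{\max})$, so there are $O(\log(2f_0/\varepsilon))$ of them.
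- Those running $S_0$ with $\beta=\omega$ reduce the residual norm by at least $\omega/2$, so there are at most $2f_0/\omega$ of them.
- Those running $S_0$ with $\beta=\|F(x_k)\|<\omega$ at least halve the residual norm, so there are at most $\log_2(2f_0/\varepsilon)$ of them.

This proves (11). By (8), a search costs at most $2(3+5r\sqrt{18L/\beta})^d$ evaluations. Iterations of the second kind give the first term of (12). For the third kind, the values of $\beta$ exceed $\varepsilon$ and decrease at least by a factor of two, so

$$\sum\Big(\frac{Lr^2}{\beta}\Big)^{d/2}\le\frac{(Lr^2/\varepsilon)^{d/2}}{1-2^{-1/2}}.$$

This gives the remaining terms. □

For $d=1$ the powers in (12) can be replaced by logarithms under one more assumption. It allows $\det F'$ to vanish, and it is automatic if $F'$ is invertible everywhere.

**A3.** For each $x\in\mathcal L$, $\det F'$ does not take both signs on $N_{2r}(x)$.

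**Theorem 4.4.** *Assume A1–A3 with $d=1$, and let $S_0=\mathrm{BS}(r,\omega,\mu)$. Then the iteration bound (11) holds. Iteration $k$ uses the single Jacobian $F'(x_k)$ and $O(\log^2(\mu r/\beta_k))$ values of $F$, where $\beta_k=\min\{\omega,\|F(x_k)\|\}$.*

**Proof.** As before, (5) holds and $2r\le\delta_k$. By Proposition 3.2, $S_0$ passes test (10) whenever it is run. The preceding count of iterations therefore applies, and a search costs at most $2(m+1)^2$ values of $F$. □

This improves the known bound even in the nonsingular setting of [1].

**Corollary 4.2.** *Assume A1 with $d=1$ and A3 with $r=\mu/(8L)$. Suppose that $\sigma_n(F'(x))\ge\mu_0$ on $\mathcal L$, where $0<\mu_0\le\mu$. With $S_0=\mathrm{BS}(r,\mu_0r/3,\mu)$, NGVS reaches $\|F(x_k)\|\le\varepsilon$ within*

$$O\Big(\frac{Lf_0}{\mu_0\mu}+\log\frac{2f_0}{\varepsilon}\Big)$$

*iterations, each with the cost stated in Theorem 4.4. While $\|F(x_k)\|\ge\mu_0r/3$, this cost is $O(\log^2(3\mu/\mu_0))$ evaluations.*

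**Proof.** We verify A2 with $\omega=\mu_0r/3$. For $x\in\mathcal L$ with $F(x)\neq0$, solve

$$\dot z=-F'(z)^{-1}F(x)/\|F(x)\|,\qquad z(0)=x.$$

Along the solution, $F(z(t))=(1-t/\|F(x)\|)F(x)$. For $t\le\beta$ it therefore stays in $\mathcal L$ and has speed at most $1/\mu_0$. Hence it exists on $[0,\beta]$, and $\|z(\beta)-x\|\le\omega/\mu_0\le r$. Now apply Theorem 4.4, noting that $f_0/\omega=24Lf_0/(\mu_0\mu)$. □

The leading term is smaller than $Lf_0/\mu_0^2$ by the factor $\mu/\mu_0$. This does not conflict with [18], whose problem class prescribes only the smallest singular value.

## 5. Restarting and preconditioning

Apart from Theorem 4.2(iii), no result above uses any property of $\bar s_k$. GMRES may therefore be restarted, preconditioned or stopped early in any way. After the trial $t=1$ has failed, step (a) may also test finitely many other steps, such as those of [1] or [2], against the same length bound and residual threshold. The proofs of Section 4.1 are unaffected.

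Inside a search with $\sigma_{n-d}(A)>0$, the vector $s=-Bb$ is obtained from the nonsingular bordered system

$$\begin{pmatrix}A&U\\V^T&0\end{pmatrix}\begin{pmatrix}s\\\tau\end{pmatrix}=\begin{pmatrix}-b\\0\end{pmatrix},$$

to which GMRES applies.

Our analysis assumes that these systems, the singular vectors and the steps $s_\xi$ are computed exactly. This can always be done from $n$ products $F'(x)v$ at each point concerned, without transposed products, so a search can be much more expensive than an ordinary Newton-GMRES step. The bounds of Section 4.2 count evaluation points, not products or arithmetic. Without transposes, a number of products of order $n$ can be necessary even for well-conditioned linear systems [7].

## 6. Worst-case problems

We now consider arbitrary deterministic algorithms. Such an algorithm knows the constants in the assumptions, starts at $x_0=0$, and receives $F(x)$ and the whole matrix $F'(x)$ at each evaluation. It succeeds when it evaluates a point with the required residual. The proofs use the resisting oracle technique of [12]. The second also draws on the hidden paths of [9] and the rotated chains of [4].

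**Theorem 6.1.** *Let $1\le d<n$, $r\le\mu/(8L)$, $2\varepsilon\le\omega\le\mu r/3$ and $0<\varepsilon\le Lr^2/4096$. For every deterministic algorithm there is an $F$ satisfying A1 and A2 on which reaching $\|F\|\le\varepsilon$ takes at least $(Lr^2/(4096\varepsilon))^{d/2}$ evaluations.*

**Proof.** Put $\ell=4\sqrt{\varepsilon/L}\le r/16$. A maximal $2\ell$-separated subset of $\{\|\xi\|\le r/8\}\subset\mathbb R^d$ has

$$K\ge\Big(\frac r{16\ell}\Big)^d=\Big(\frac{Lr^2}{4096\varepsilon}\Big)^{d/2}$$

elements. For each element $c$, define $F_c(\xi,w)=(\psi_c(\xi)e_1,\ \mu w)$ on $\mathbb R^d\times\mathbb R^{n-d}$, where

$$\psi_c(\xi)=2\varepsilon+\frac L2\big(\|\xi\|-r/4\big)_+^2-2\varepsilon\Big(1-\frac{\|\xi-c\|^2}{\ell^2}\Big)_+^2.$$

The two nonconstant terms have disjoint supports. Their gradients are Lipschitz with constants $L$ and $16\varepsilon/\ell^2=L$. Thus A1 holds.

Answer the evaluations as if the last term were absent. After fewer than $K$ evaluations, including $x_0$, one of the disjoint open balls $\|\xi-c\|<\ell$ is unvisited. The answers agree with this $F_c$, and all residual norms seen are at least $2\varepsilon=f_0$.

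It remains to verify A2. On $\mathcal L$ we have $\|\xi\|\le r/4$ and $\|w\|\le2\varepsilon/\mu\le r/3$. So the solution $(c,0)$ is within distance $r$ of every point of $\mathcal L$. Since $f_0\le\omega$, this is A2. □

**Theorem 6.2.** *Let $M\ge8$ be an integer, $n=2M$ and $0<f_0\le1/8$. Put $L=3$, $\mu=1/\sqrt2$ and $\mu_0=f_0/(14M)$. For every deterministic algorithm there is an $F$ with $\|F(0)\|=f_0$, satisfying the assumptions of Corollary 4.2, on which reaching $\|F\|\le f_0/2$ takes more than*

$$\frac M8>\frac{Lf_0}{480\,\mu_0\mu}$$

*evaluations.*

**Proof.** Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,t_+\}$. With $\gamma=f_0/M$, let

$$G_1(x)=\gamma\Big(x_1+\sum_{j=2}^M\chi(x_j)\Big)-f_0,$$

$$G_{j+1}(x)=x_{j+1}-\chi(x_j+x_{j+1}-2)\quad(1\le j<M),\qquad G_j(x)=x_j\quad(j>M).$$

In this proof subscripts on $x$ denote coordinates. Put $\lambda_j=\chi'(x_j+x_{j+1}-2)\in[0,1]$ for $j<M$, and $\lambda_j=0$ for $j\ge M$. Row $j+1$ of $G'$ is $-\lambda_je_j^T+(1-\lambda_j)e_{j+1}^T$. The first row $w^T$ has nonnegative entries, and $\|w\|\le\gamma\sqrt M\le1/8$.

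*Smoothness and sign.* Each $\lambda_j$ is $\sqrt2$-Lipschitz, $w$ is $\gamma$-Lipschitz, and $\sum_j(v_j+v_{j+1})^2\le4\|v\|^2$. So $G'$ is Lipschitz with constant $\sqrt{8+\gamma^2}\le3$. Expansion along the first row gives

$$\det G'=\sum_{i=1}^Mw_i\prod_{j<i}\lambda_j\prod_{i\le j<M}(1-\lambda_j)\ge0,$$

which proves A3.

*Singular values.* Let $\|G(x)\|\le f_0$. For $j<M$, the inequality $|G_{j+1}(x)|\le1/8$ has the following consequences.

- If $\lambda_j=1$, then $|x_j-5/2|\le1/8$ and $x_{j+1}\ge3/8$.
- If $\lambda_j<1$, then $|x_{j+1}-\lambda_j^2/2|\le1/8$ and $x_j<3-x_{j+1}$.

In both cases $x_j\le4$, and $\lambda_j>0$ implies $x_j>1$. If $\lambda_j<1$, then $x_{j+1}\le5/8$, and so $\lambda_{j+1}=0$. Hence $(\lambda_j)$ has the form $(1,\dots,1,\lambda,0,\dots,0)$, with $\lambda\in[0,1)$ in some position $i\le M$.

The last $n-1$ rows of $G'$ are therefore mutually orthogonal and have norms at least $1/\sqrt2$. Thus $\sigma_{n-1}(G')\ge\mu$. Their common kernel is spanned by $u=(1-\lambda)e_i+\lambda e_{i+1}$, and $\|u\|\le1$. We have $w_i\ge3\gamma/8$. If $\lambda>3/4$, we also have $w_{i+1}\ge5\gamma/32$. In either case $w^Tu\ge3\gamma/32$.

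Write a unit vector as $v=\tau u/\|u\|+v'$ with $v'\perp u$. Then $\|v'\|\le\sqrt2\|G'v\|$, and

$$\frac{3\gamma}{32}|\tau|\le|w^Tv|+\|w\|\|v'\|\le\Big(1+\frac{\sqrt2}8\Big)\|G'v\|.$$

Consequently $1\le|\tau|+\|v'\|\le14\|G'v\|/\gamma$, that is, $\sigma_n(G')\ge\mu_0$.

*The resisting oracle.* All these properties pass to $F(x)=QG(Q^Tx)$ for an orthogonal matrix $Q$ with columns $q_j$. Suppose that $q_j^Tx=0$ for $k\le j\le M$. Since $\chi$ and $\chi'$ vanish on $(-\infty,0]$, both $F(x)-x$ and $F'(x)-I$ are then determined by $x$ and $q_1,\dots,q_k$.

When the algorithm presents its $k$th point, $k\le M/8$, choose a unit vector $q_k$ orthogonal to $q_1,\dots,q_{k-1}$ and to all points presented so far, and answer accordingly. Afterwards choose the remaining vectors up to $q_M$ in the same way and complete $Q$. This is possible because $n=2M$, and all answers agree with the resulting $F$.

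In the coordinates of $G$, the $k$th point has $x_j=0$ for $k\le j\le M$. Either its residual norm exceeds $f_0$, or $x_j\le4$ for all $j<k$ and

$$G_1(x)\le4\gamma(k-1)-f_0<-f_0/2.$$

So none of these points succeeds. Finally, $Lf_0/(\mu_0\mu)=42\sqrt2\,M<60M$. □

Rescaling $x$ and $F$ gives the same result for any $L$ and $\mu$ when $f_0\le3\mu^2/(4L)$. On these problems Corollary 4.2 halves the residual with $O(M\log^2(\mu/\mu_0))$ evaluations, whereas $Lf_0/\mu_0^2$ is at least of order $M^2$.

## 7. Conclusions

With valley search as its alternative strategy, Newton-GMRES no longer needs an invertible Jacobian at the limit point. Openness suffices when the corank is at most $d_{\max}$, and full inexact Newton steps are retained near regular solutions. Under A1 and A2 with known constants, the number of evaluations is bounded independently of $n$. For nonsingular systems satisfying A1 and A3, the global phase is governed by the product of the two smallest singular values.

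The results are theoretical, and the method has not been tested numerically. We have not shown that the first term of (12) is sharp. Theorem 6.1 concerns the class defined by A1 and A2, and better bounds may hold for injective mappings when $d\ge2$. The optimality of Corollary 4.2 for $f_0\gg\mu^2/L$ also remains open.
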